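# A sharp threshold for adaptation in Sparse Multivariate Functional Principal Components Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the first principal component of a multivariate process, observed with noise on a grid of $p$ points, can be estimated when neither its sparsity $s$ nor the regularity $\alpha$ of the process is known. Adaptation to either parameter alone is free. Adaptation to both is governed by an explicit critical dimension $D_\alpha\asymp p^{2\alpha}$, through the interval $[s,D_\alpha]$ attached to each class. We first show that classes with disjoint intervals contain processes with identically distributed observations and orthogonal first components. We then construct one estimator that attains the optimal rate on all classes whose intervals share a given point. The two results meet at the exact constant. Finally, away from this threshold, the minimax risk over any union of classes with uniformly vanishing rates is $1-1/N+o(1)$, where $N$ is the largest number of disjoint intervals. A list of $N$ candidates is necessary and sufficient to recover the optimal rates.

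## 1 Introduction

Let $\mathbf Z_1,\dots,\mathbf Z_n$ be independent copies of a centered continuous Gaussian process $\mathbf Z=(Z_1,\dots,Z_D)$ on $[0,1]$. For $p\ge2$, set $m=p-1$ and $t_h=h/m$. As in Belhakem [1], the data are

$$Y_{i,d}(t_h)=Z_{i,d}(t_h)+\varepsilon_{i,d,h},\qquad 1\le i\le n,\quad 1\le d\le D,\quad 0\le h\le m, \tag{1}$$

where the errors are i.i.d. $\mathcal N(0,\sigma^2)$ and independent of the curves. The target is the first eigenfunction $\mathbf f_1$ of the covariance operator of $\mathbf Z$. At most $s$ of its $D$ components are nonzero, and each $Z_d$ is $\alpha$-Hölder in quadratic mean.

### 1.1 Motivation and model

Model (1) combines two problems in which adaptation costs nothing. For $D=1$, histograms attain the rate $n^{-1}+p^{-2\alpha}$ without knowledge of $\alpha$ [2]; see [3, 11] for smoother processes. For sparse vectors, the optimal rate is attained without knowledge of $s$ [4].

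For the combined problem, [1] gives a lower bound of order $s/n+sp^{-2\alpha}$. It also gives an upper bound of order $\log(pD)(s/n+s^2p^{-2\alpha})$, for a localized LASSO whose penalty depends on both $s$ and $\alpha$, under conditions that include $D\lesssim p^\alpha$. Other high-dimensional procedures, based on a decay of the variances of the $Z_d$, are studied in [10, 12]. To our knowledge, the following question has not been raised: *can one estimator adapt to $s$ and $\alpha$ together?*

The difficulty is that sampling can inflate the apparent variance of a weak factor spread over many rough curves. A statistician who knows $s$ discards this factor because it is too dense. One who knows $\alpha$ discards it because the grid cannot resolve so many curves at once. One who knows neither cannot tell it from a true first component that is denser and smoother.

We determine, with the exact constant, when this happens. Below a critical dimension $D_\alpha$, joint adaptation is free. Above it, no estimator is even consistent, whatever $n$ and $\sigma$, on a union of two classes that are each easy to estimate. We also count how many candidates the data can leave undecided.

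The closest phenomenon we know is the failure of joint adaptation to sparsity and variance in ultra-high-dimensional regression [14]. That failure is due to a shortage of observations, whereas ours persists when the law of the observations is known.

### 1.2 Organization of the article

Sections 2 and 3 introduce the risk, the classes and the critical dimension. The lower bounds are in Section 4. The estimator is built in Section 5 and its risk is bounded in Section 6. Section 7 contains the proofs.

## 2 Definitions

We work in $\mathbb H=L^2([0,1])^D$, with $\langle \mathbf f,\mathbf g\rangle=\sum_d\int_0^1f_dg_d$. The operator $\Gamma=\mathbb E[\mathbf Z\otimes\mathbf Z]$ has eigenvalues $\mu_1\ge\mu_2\ge\cdots$, and $\mathbf f_1$ is a unit eigenfunction for $\mu_1$. Estimators have norm one and may be randomized. The loss is

$$\ell(\mathbf g,\mathbf f)=1-\langle\mathbf g,\mathbf f\rangle^2 .$$

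It satisfies $\ell\le\min_\pm\|\mathbf g\pm\mathbf f\|^2\le2\ell$. Its square root equals $\|\mathbf g\otimes\mathbf g-\mathbf f\otimes\mathbf f\|_{HS}/\sqrt2$, and so obeys the triangle inequality.

**Notations.** The symbol $\|\cdot\|$ is the $L^2$ norm of a function or the operator norm of an operator, and $\|\mathbf f\|_0$ counts the nonzero components of $\mathbf f$. For $V\subset\{1,\dots,D\}$, the projection $\Pi_V$ keeps the components in $V$, and $A_V=\Pi_VA\Pi_V$. We write $\tau(t)$ for a grid point nearest to $t$, and set $\Delta(t)=|t-\tau(t)|$. The histogram of $\mathbf g$ is $\widetilde{\mathbf g}=\mathbf g\circ\tau$.

Three numbers are fixed and known: $L>0$, $\kappa\in(0,1)$ and an upper bound $\bar\sigma$ on $\sigma\geq 0$. We put $\gamma=\kappa^{-1/2}$. The positive constants $c,C$ depend only on $(L,\kappa,\bar\sigma)$ and may change from line to line.

## 3 Definition of the smoothness classes and of the critical dimension

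**Definition 1.** For $s\in\{1,\dots,D\}$ and $\alpha\in(0,1]$, let $\mathcal C(s,\alpha)$ be the set of laws of centered continuous Gaussian processes such that

$$\mu_1\ge1,\qquad \mu_2\le\kappa\mu_1,\qquad\|\mathbf f_1\|_0\le s,\qquad \max_d\mathbb E\big(Z_d(t)-Z_d(u)\big)^2\le L\mu_1|t-u|^{2\alpha}\quad\forall t,u .$$

The rate of this class is

$$r(s,\alpha)=\frac{s\log(eD/s)}n+\frac s{p^{2\alpha}} .$$

The last condition in the definition is the regularity assumption used in [1], measured relative to $\mu_1$ because $\mathbf f_1$ does not depend on the scale of $\mathbf Z$.

For $a,b\ge0$ and $k>0$, set

$$\Phi_\alpha(a,b)=\int_0^1(a-bx^\alpha)_+^2\,dx,\qquad \delta(k,\alpha)=\sqrt{Lk}\,(2m)^{-\alpha}.$$

The function $\Phi_\alpha$ is homogeneous of degree two. For $a>0$ it is strictly increasing in $a$ and strictly decreasing in $b$. Since $2m\Delta$ is uniformly distributed under Lebesgue measure,

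$$\big\|(a-\sqrt{Lk}\,\Delta^\alpha)_+\big\|^2=\Phi_\alpha\big(a,\delta(k,\alpha)\big). \tag{2}$$

**Definition 2.** Let $b_\alpha$ be the unique solution of $\Phi_\alpha(\gamma,b_\alpha)=\kappa$. The *critical dimension* is

$$D_\alpha=\frac{b_\alpha^2\,(2(p-1))^{2\alpha}}L .$$

By (2), $D_\alpha$ increases with $\alpha$. Since $x\le x^\alpha\le1$, we have $(a-b)_+^2\le\Phi_\alpha(a,b)\le a^3/b$. Hence

$$\gamma(1-\kappa)\le b_\alpha\le\gamma^5,\qquad cp^{2\alpha}\le D_\alpha\le Cp^{2\alpha},\qquad\delta(k,\alpha)=b_\alpha\sqrt{k/D_\alpha}. \tag{3}$$

**Remark 1.** Let $c_\alpha=2\alpha^2/((\alpha+1)(2\alpha+1))$. For $b\ge a$ we have $\Phi_\alpha(a,b)=c_\alpha a^2(a/b)^{1/\alpha}$. Thus, when $\kappa^2\le c_\alpha$,

$$D_\alpha=\frac{(2c_\alpha(p-1))^{2\alpha}}{L\,\kappa^{4\alpha+1}},\qquad\text{and in particular}\qquad D_{1/2}=\frac{p-1}{3L\kappa^3}.$$

Otherwise $b_\alpha$ is the smaller root of $\gamma^2-\frac{2\gamma b}{\alpha+1}+\frac{b^2}{2\alpha+1}=\kappa$.

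**Definition 3.** Let $F$ be any nonempty family of pairs $(s,\alpha)$, and let $\mathcal C(F)$ be the union of the corresponding classes. For $|\eta|<1$, let $N_\eta(F)$ be the largest number of nonempty, pairwise disjoint intervals among

$$[\,s,\ (1+\eta)D_\alpha\,],\qquad (s,\alpha)\in F .$$

The minimax risk of lists of $J$ estimators is

$$R_J(F)=\inf_{\widehat{\mathbf g}_1,\dots,\widehat{\mathbf g}_J}\ \sup_{P\in\mathcal C(F)}\mathbb E\Big[\min_{l\le J}\ell(\widehat{\mathbf g}_l,\mathbf f_1)\Big].$$

The usual minimax risk is $R_1(F)$. The use of lists is borrowed from robust estimation [6].

## 4 Lower bound

We begin with two classes.

**Theorem 1.** Let $(s,\alpha)$ and $(s',\alpha')$ satisfy $s+s'\le D$ and

$$s'\ge \frac{D_\alpha}{(1+\delta(s,\alpha)/2)^2\,(1+\delta(s',\alpha')/2)^2}.$$

There are two laws, one in $\mathcal C(s,\alpha)$ and one in $\mathcal C(s',\alpha')$, whose first eigenfunctions are orthogonal and under which the data (1) have the same distribution, for every $n$ and $\sigma$. Every estimator has risk at least $1/2$ under one of them.

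The ambiguity can involve more than two directions.

**Theorem 2.** Let $\eta\in(0,1/2]$ and $c_0=\min\{\eta,\kappa^7(1-\kappa)^2\}$. Assume that $s\le c_0D_\alpha$ for all $(s,\alpha)\in F$. Then, for every $n$, $\sigma$ and $J$,

$$R_J(F)\ge1-\frac J{N_\eta(F)} .$$

Both theorems are proved in Subsection 7.1. By (3), the assumption of Theorem 2 holds as soon as $\sup_Fr$ is small enough.

**Remark 2.** On a single class, $r(s,\alpha)$ cannot be improved, for known reasons that we recall.

For $D\ge5$, $s\ge3$ and $s\log(eD/s)\le n$, estimating an $s$-sparse unit vector $v$ from $n$ samples of $\mathcal N(0,\kappa I+(1-\kappa)vv^T)$ has minimax risk at least $cs\log(eD/s)/n$ [15, Theorem 3.1 and its proof]. These vectors, viewed as constant paths, belong to $\mathcal C(s,\alpha)$.

For the second term one uses perturbations that vanish on the grid, as in [1, 2, 5]. Let $u=\min\{1,\delta(s,\alpha)/(2\pi)\}$ and $\xi\sim\mathcal N(0,1)$. Take $Z_d(t)=\xi s^{-1/2}(1\pm u\sin2\pi mt)$ for $d\le s$, and $Z_d=0$ otherwise. These two laws lie in $\mathcal C(s,\alpha)$ and agree on the grid. Their eigenfunctions have scalar product $(2-u^2)/(2+u^2)$, so the risk is at least $u^2/3\ge c\min(1,sp^{-2\alpha})$.

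## 5 Definition of the estimator of the first eigenfunction

We start from the empirical covariance of the histograms $\widetilde{\mathbf Y}_i(t)=\mathbf Y_i(\tau(t))$,

$$\widehat\Sigma=\frac1n\sum_{i=1}^n\widetilde{\mathbf Y}_i\otimes\widetilde{\mathbf Y}_i,\qquad\Sigma=\mathbb E\widehat\Sigma .$$

For a nonempty set $T$, let $\lambda_1(T)\ge\lambda_2(T)$ be the two largest eigenvalues of $\widehat\Sigma_T$. Let $\mathbf v_T$ be a unit eigenfunction for $\lambda_1(T)$, supported in $T$. Define

$$w_0=0,\qquad w_j=A(x_j+x_j^2),\qquad x_j=\sqrt{j\log(eD/j)/n},$$

where $A=A(L,\kappa,\bar\sigma)$ is the constant of Lemma 2. The map $j\mapsto j\log(eD/j)$ is increasing and concave on $[0,D]$. Therefore $w_j$ increases with $j$, and $w_{|T\cup U|}\le w_{|T|}+w_{|U|}$.

Fix $k\in\{1,\dots,D\}$ and $\eta\in(0,1)$, and set

$$\theta=\frac{\eta\kappa^2(1-\kappa)}8,\qquad\kappa'=\frac\kappa{1-\theta},\qquad\widehat\Lambda=\max_{1\le|U|\le k}\frac{\lambda_1(U)}{1+w_{|U|}} .$$

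**Definition 4.** A set $T$ with $1\le|T|\le k$ is *admissible* if

- (A1) $\lambda_1(T)>0$ and $\lambda_1(T)\ge\kappa'\widehat\Lambda$;
- (A2) $\lambda_2(V)\le\kappa'\lambda_1(T)$ for all $V\supset T$ with $|V|\le2|T|$.

Let $\widehat T$ minimize, over admissible sets,

$$\operatorname{Crit}(T)=w_{|T|}+\max_{U\cap T=\emptyset,\ |U|\le k}\left\{\frac{\|\Pi_U\widehat\Sigma\mathbf v_T\|}{\lambda_1(T)}-2w_{|U|}\right\}.$$

The estimator is $\widehat{\mathbf f}_{k,\eta}=\mathbf v_{\widehat T}$, or a fixed unit function if no set is admissible. Ties are broken by a fixed rule.

The maximum includes $U=\emptyset$, so it is nonnegative.

**Remark 3.** The criterion measures how far $\mathbf v_T$ is from being an eigenfunction of the whole operator. Its penalized form follows Goldenshluger and Lepski [9]. Condition (A1) discards the lower eigenfunctions of $\Gamma$. Condition (A2) discards a direction inflated by the grid: below the critical dimension, such a direction may overtake $\mathbf f_1$, but by less than the factor $1/\kappa$ required of a true first component.

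## 6 Upper bound for histograms

**Theorem 3.** For all $n\geq1$, $p\ge2$, $1\le k\le D$ and $\eta\in(0,1)$, and for every pair $(s,\alpha)$ such that $s\le k\le(1-\eta)D_\alpha$,

$$\sup_{P\in\mathcal C(s,\alpha)}\mathbb E\,\ell(\widehat{\mathbf f}_{k,\eta},\mathbf f_1)\le\frac C{\eta^2}\,r(s,\alpha).$$

The proof is in Subsection 7.2. The estimator uses neither $s$ nor $\alpha$, and $k$ may be much larger than $n$. The next two corollaries, proved in Subsection 7.3, answer our question.

**Corollary 1.**

1. For every $D$, if one of $s$ and $\alpha$ is known, a single estimator has risk at most $Cr(s,\alpha)$ on $\mathcal C(s,\alpha)$ for all values of the other.
2. If $D\le(1-\eta)D_{\alpha_0}$, a single estimator has risk at most $C\eta^{-2}r(s,\alpha)$ on $\mathcal C(s,\alpha)$ for all $s\le D$ and all $\alpha\ge\alpha_0$.
3. If $D\ge D_{\alpha_0}+2$, every estimator has maximal risk at least $1/2$ on $\mathcal C(1,\alpha_0)\cup\mathcal C(\lceil D_{\alpha_0}\rceil,1)$. Yet the minimax risk of each of these two classes tends to zero when $\alpha_0<1$ is fixed, $p\to\infty$ and $p^{2\alpha_0}\log(eD)/n\to0$.

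**Corollary 2.** Under the assumptions of Theorem 2,

$$\Big(1-\frac J{N_\eta(F)}\Big)_+\le R_J(F)\le\Big(1-\frac J{N_{-\eta}(F)}\Big)_++\frac C{\eta^2}\sup_Fr .$$

Moreover, there is a list of $N_{-\eta}(F)$ estimators that contains, for each $(s,\alpha)\in F$, one with risk at most $C\eta^{-2}r(s,\alpha)$ on $\mathcal C(s,\alpha)$.

Suppose that $\sup_Fr\to0$ and that $N_\eta(F)=N_{-\eta}(F)=N$ for some fixed $\eta$. Then the minimax risk is $1-1/N+o(1)$, and $N$ is the smallest size of a consistent list.

**Remark 4 (an example).** Let $0<\beta<2$, $D\ge p^2$ and $n\ge p^2\log(eD)$, and take $F=\{(s,\alpha):sp^{-2\alpha}\le p^{-\beta}\}$. Each class has risk $O(p^{-\beta})$.

By (3), the left endpoints of $N$ disjoint intervals satisfy $s_{j+1}\ge cp^\beta s_j$ and $s_N\le p^{2-\beta}$. This forces $N\le2/\beta$ for large $p$. Conversely, if $\beta'=2/N>\beta$, the pairs given by $s_j=\lceil p^{(j-1)\beta'}\rceil$ and $2\alpha_j=(j-1)\beta'+(\beta+\beta')/2$ belong to $F$ and have disjoint intervals for large $p$. Hence, if $2/\beta$ is not an integer,

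$$R_1(F)\longrightarrow1-\frac1{\lfloor2/\beta\rfloor}\qquad(p\to\infty).$$

At $\beta=1$ the constant decides, through the comparison of $D_{1/2}$ with $p$. For $\kappa^2\le1/6$, the limit is $0$ if $3L\kappa^3<1$, and $1/2$ if $3L\kappa^3>1$.

**Remark 5 (width of the transition).** Take two classes with $s\le s'$, $\alpha\le\alpha'$ and $s+s'\le D$. Assume that $\bar\delta=\max\{\delta(s,\alpha),\delta(s',\alpha')\}\le1$ and $s'\log(eD/s')\le n\bar\delta^2$. If $s'\ge(1-\bar\delta/2)D_\alpha$, the minimax risk on their union is at least $1/2$ by Theorem 1. If $s'\le(1-K\bar\delta)D_\alpha$ with $K>0$, it is at most $C/K^2$ by Theorem 3. The transition therefore takes place at a relative distance from $D_\alpha$ of exact order $\bar\delta$.

**Remark 6 (maximizing the variance does not reach the threshold).** Suppose that $k<D$ and $\Phi_\alpha(1,\delta(k,\alpha))<\kappa$. For $\kappa\le c_\alpha$, the latter condition means $k>\kappa^{2\alpha+1}D_\alpha$. Choose $a>1$ with $\Phi_\alpha(a,\delta(k,\alpha))\le\kappa$. In construction (4) below, put the profile $1$ on one component and $(a-\sqrt{Lk}\Delta^\alpha)_+$ on $k$ others. This law belongs to $\mathcal C(1,\alpha)$. Even with $\sigma=0$ and $n=\infty$, ordinary PCA and $k$-sparse PCA of the histograms return a direction orthogonal to $\mathbf f_1$.

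**Remark 7.** Our results concern statistical limits. The estimator searches over subsets, and we do not claim that it can be computed in polynomial time. Random grids are not treated.

## 7 Proofs

### 7.1 Proof of Theorems 1 and 2

Take disjoint blocks $B_1,\dots,B_N\subset\{1,\dots,D\}$ of sizes $k_1,\dots,k_N$, continuous profiles $\psi_1,\dots,\psi_N$, and independent standard Gaussian variables $\xi_1,\dots,\xi_N$. Set

$$Z_d(t)=\xi_i\,\psi_i(t)/\sqrt{k_i}\quad\text{for }d\in B_i,\qquad Z_d=0\quad\text{outside the blocks.} \tag{4}$$

The nonzero eigenvalues of $\Gamma$ are the numbers $\|\psi_i\|^2$, with eigenfunctions supported in the corresponding blocks. The regularity condition of Definition 1 holds if each $\psi_i$ is $\alpha$-Hölder with constant at most $\sqrt{L\mu_1k_i}$. The law of the data depends only on the values of the profiles on the grid. The function $\Delta^\alpha$ vanishes on the grid and is $\alpha$-Hölder with constant one.

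#### 7.1.1 Proof of Theorem 1

Take $k_1=s$ and $k_2=s'$. Write $\nu=1+\delta(s,\alpha)/2$ and $\nu'=1+\delta(s',\alpha')/2$. The first law has profiles

$$\psi_1=1+\sqrt{Ls}\,\Delta^\alpha,\qquad\psi_2=\big(\gamma/\nu'-\nu\sqrt{Ls'}\,\Delta^\alpha\big)_+ .$$

We have $\|\psi_1\|\ge\int\psi_1=1+\delta(s,\alpha)/(\alpha+1)\ge\nu$. The assumption and (3) give $\nu\delta(s',\alpha)\ge b_\alpha/\nu'$. By (2),

$$\|\psi_2\|^2\le\Phi_\alpha(\gamma/\nu',b_\alpha/\nu')=\kappa/\nu'^2\le\kappa .$$

Hence $\mu_1=\|\psi_1\|^2\ge\nu^2$, the law belongs to $\mathcal C(s,\alpha)$, and $\mathbf f_1$ is supported in $B_1$.

The second law has profiles

$$\psi_1=1,\qquad\psi_2=(\gamma/\nu')\big(1+\sqrt{Ls'}\,\Delta^{\alpha'}\big).$$

Now $\|\psi_2\|\ge\gamma$, so $\mu_1\ge1/\kappa$ and $\mu_2=1$. This law belongs to $\mathcal C(s',\alpha')$, and $\mathbf f_1$ is supported in $B_2$.

Under both laws the profiles equal $1$ and $\gamma/\nu'$ on the grid, so the data have the same distribution. By Bessel's inequality, the losses of a unit function against two orthonormal targets add up to at least one. ∎

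When $s'\ge D_\alpha$, one may replace $\nu$ and $\nu'$ by $1$ and take the leading profiles constant. Both laws then satisfy the stronger condition $\mathbb E\max_d(Z_d(t)-Z_d(u))^2\le L|t-u|^{2\alpha}$, and the second has constant paths. The impossibility is therefore not caused by the normalization in Definition 1.

#### 7.1.2 Proof of Theorem 2

Let $N=N_\eta(F)$. Choose pairs $(s_j,\alpha_j)\in F$, $1\le j\le N$, with $s_{j+1}>(1+\eta)D_{\alpha_j}$. Put $s_0=0$ and $B_j=\{s_{j-1}+1,\dots,s_j\}$. Since $s_j\le c_0D_{\alpha_j}\le\eta D_{\alpha_j}$, we have $k_{j+1}\ge D_{\alpha_j}\ge k_j/c_0$. Consequently,

$$k_{j+q}\ge c_0^{-(q-1)}D_{\alpha_j},\qquad 1\le q\le N-j. \tag{5}$$

Let $P_j$ be the law (4) with profiles $\gamma^{j-1}\psi_{i,j}$, where

$$\psi_{i,j}=\gamma^{i-j}\quad(i\le j),\qquad\psi_{i,j}=\big(\gamma^{i-j}-\sqrt{Lk_i}\,\Delta^{\alpha_j}\big)_+\quad(i>j).$$

On the grid the $i$-th profile equals $\gamma^{i-1}$ for every $j$. All the $P_j$ therefore give the data the same distribution.

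We have $\|\psi_{j,j}\|=1$, and we claim that $\|\psi_{i,j}\|^2\le\kappa$ for $i\ne j$.

- For $i<j$, this follows from $\gamma^{-2}=\kappa$.
- For $i=j+1$, (3) and (5) give $\delta(k_i,\alpha_j)\ge b_{\alpha_j}$, and (2) applies.
- For $i=j+q$ with $q\ge2$, (3) and (5) give
$$\delta(k_i,\alpha_j)\ge\gamma(1-\kappa)\big(\gamma^7/(1-\kappa)\big)^{q-1}\ge\gamma^{7q-6}.$$
The bound $\Phi_\alpha(a,b)\le a^3/b$ then yields $\|\psi_{i,j}\|^2\le\gamma^{6-4q}\le\kappa$.

Thus $\mu_1=\gamma^{2(j-1)}$ under $P_j$, and $P_j\in\mathcal C(s_j,\alpha_j)$. Its first eigenfunction $\mathbf f^{(j)}$ is supported in $B_j$, so the $\mathbf f^{(j)}$ are orthonormal. For any list,

$$\sum_{j=1}^N\max_{l\le J}\langle\widehat{\mathbf g}_l,\mathbf f^{(j)}\rangle^2\le\sum_{l\le J}\sum_{j=1}^N\langle\widehat{\mathbf g}_l,\mathbf f^{(j)}\rangle^2\le J .$$

The average of the $N$ risks is at least $1-J/N$. ∎

### 7.2 Proof of Theorem 3

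Dividing the data by $\sqrt{\mu_1}$ leaves the estimator unchanged and does not increase $\sigma$. We therefore assume $\mu_1=1$.

If $s>\eta D_\alpha/2$, then $r(s,\alpha)\ge c\eta$ by (3), and the result follows from $\ell\le1$. The case $r(s,\alpha)>1$ is also trivial. We may thus assume

$$k+s\le(1-\eta/2)D_\alpha,\qquad r(s,\alpha)\le1 .$$

Write $\mathbf f=\mathbf f_1$ and $\delta=\delta(s,\alpha)$, so that $\delta\le\gamma^5$. Fix a set $S$ of size $s$ that contains the support of $\mathbf f$, and set $M=(1-\theta)^2/\kappa$. Since $\theta\le(1-\kappa)/2\le1-\sqrt\kappa$,

$$1\le M\le1/\kappa,\qquad\kappa+\kappa\theta\le\kappa'\le\sqrt\kappa,\qquad\kappa'M=1-\theta . \tag{6}$$

We use three lemmas, proved in Subsections 7.4 to 7.6. The first is where the exact value of $D_\alpha$ enters. It applies even when $\|\Sigma_V-\Gamma_V\|$ is of order one.

**Lemma 1.** Let $V\supset S$ with $|V|\le(1-\eta/2)D_\alpha$. Then

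- (a) $\|\Sigma_V\|\le M+C\delta$;
- (b) $\|\Sigma_V\mathbf f-\mathbf f\|\le C\delta$;
- (c) $\|\Sigma_V-\Gamma_V\|\le C\delta$ if in addition $|V|\le2s$.

**Lemma 2.** There is a constant $A=A(L,\kappa,\bar\sigma)$ such that, whenever $k\le D_\alpha$, the variable

$$\Xi=\max_{1\le|V|\le2k}\big(\|\widehat\Sigma_V-\Sigma_V\|-w_{|V|}\big)_+$$

satisfies $\mathbb E\,\Xi^2\le C/n$.

**Lemma 3.** Let $Q$ be a compact, self-adjoint, nonnegative operator with leading unit eigenfunction $\mathbf v$ and second eigenvalue $\lambda_2$. For every unit $\mathbf g$ and every $\lambda>\lambda_2$,

$$\sqrt{\ell(\mathbf g,\mathbf v)}\le\frac{\|Q\mathbf g-\lambda\mathbf g\|}{\lambda-\lambda_2}.$$

#### 7.2.1 End of the proof of Theorem 3

Put $\epsilon=\delta+w_s+\Xi$. We have $\delta^2\le Lsp^{-2\alpha}$ and $w_s\le2Ax_s$, so Lemma 2 gives $\mathbb E\epsilon^2\le Cr(s,\alpha)$. It suffices to prove the deterministic bound

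$$\ell(\widehat{\mathbf f}_{k,\eta},\mathbf f)\le C\epsilon^2/\eta^2. \tag{7}$$

As $\ell\le1$, we may assume $\epsilon\le c_1\theta$, where $c_1>0$ depends only on $(L,\kappa,\bar\sigma)$ and is as small as needed below.

**Step 1: the set $S$ is admissible.** The operator $\Gamma_V$ has eigenfunction $\mathbf f$ with eigenvalue $1$ whenever $V\supset S$, and its other eigenvalues are at most $\kappa$. Lemma 1(c) and Weyl's inequality give

$$\lambda_1(S)\ge1-C\epsilon,\qquad\lambda_2(V)\le\kappa+C\epsilon\quad\text{for }V\supset S,\ |V|\le2s. \tag{8}$$

For $|U|\le k$, Lemma 1(a) gives

$$\lambda_1(U)\le\|\Sigma_{U\cup S}\|+w_{|U|}+\Xi\le M+w_{|U|}+C\epsilon .$$

We use $M\ge1$ for the upper bound and $U=S$ for the lower bound to obtain

$$1-C\epsilon\le\widehat\Lambda\le M+C\epsilon . \tag{9}$$

By (6), $\kappa'\widehat\Lambda\le1-\theta+C\epsilon\le\lambda_1(S)$, which is (A1). Condition (A2) follows from (8) and $\kappa'\ge\kappa+\kappa\theta$.

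**Step 2: $\operatorname{Crit}(S)\le C\epsilon$.** Lemma 1(b) gives $\|\widehat\Sigma_S\mathbf f-\mathbf f\|\le C\epsilon$. By (8) and Lemma 3 with $\lambda=1$, we have $\|\mathbf v_S-\mathbf f\|\le C\epsilon$ for a suitable sign of $\mathbf v_S$.

Let $U$ be disjoint from $S$ with $|U|\le k$, and put $V=U\cup S$. Since $\Pi_U\mathbf f=0$,

$$\|\Pi_U\widehat\Sigma\mathbf v_S\|\le\|\widehat\Sigma_V-\Sigma_V\|+\|\Sigma_V\|\,\|\mathbf v_S-\mathbf f\|+\|\Sigma_V\mathbf f-\mathbf f\|\le w_{|U|}+C\epsilon .$$

The claim follows because $\lambda_1(S)\ge1/2$.

**Step 3: two approximate eigenfunctions.** Write $T=\widehat T$, $\lambda=\lambda_1(T)$ and $V=T\cup S$. Steps 1 and 2 give $w_{|T|}\le\operatorname{Crit}(T)\le C\epsilon$. Hence $\|\widehat\Sigma_V-\Sigma_V\|\le C\epsilon$. From (A1), (9) and Lemma 1,

$$\kappa'-C\epsilon\le\lambda\le M+C\epsilon,\qquad\|\widehat\Sigma_V\mathbf f-\mathbf f\|\le C\epsilon . \tag{10}$$

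Taking $U=S\setminus T$ in the criterion, we also get

$$\|\widehat\Sigma_V\mathbf v_T-\lambda\mathbf v_T\|=\|\Pi_{S\setminus T}\widehat\Sigma\mathbf v_T\|\le\lambda\big(\operatorname{Crit}(T)+2w_s\big)\le C\epsilon . \tag{11}$$

**Step 4: both $1$ and $\lambda$ exceed $\lambda_2(V)$.** If $|T|<s$, then $|V|\le2s$. By (6), (8) and (10),

$$\min(1,\lambda)-\lambda_2(V)\ge\kappa'-\kappa-C\epsilon\ge\kappa\theta-C\epsilon .$$

If $|T|\ge s$, then $|V|\le2|T|$, and (A2) gives $\lambda_2(V)\le\kappa'\lambda$. By (6) and (10),

$$\lambda-\lambda_2(V)\ge(1-\sqrt\kappa)\kappa-C\epsilon,\qquad1-\lambda_2(V)\ge1-\kappa'M-C\epsilon=\theta-C\epsilon .$$

In both cases $\min(1,\lambda)-\lambda_2(V)\ge c\eta$.

Apply Lemma 3 to $Q=\widehat\Sigma_V$, once with (10) and once with (11). Both $\mathbf f$ and $\mathbf v_T$ lie within $C\epsilon/\eta$, in the distance $\sqrt\ell$, of the same leading eigenfunction of $Q$. The triangle inequality gives (7). ∎

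### 7.3 Proof of Corollaries 1 and 2

*Corollary 1.* For the first statement take $\eta=1/2$. Use $k=s$ if $s$ is known, and $k=\max\{1,\min(D,\lfloor D_\alpha/2\rfloor)\}$ if $\alpha$ is known. Theorem 3 applies when $s\le D_\alpha/2$. Otherwise $r(s,\alpha)\ge c$ and the bound is trivial.

For the second statement take $k=D$, and recall that $D_\alpha$ increases with $\alpha$.

The lower bound in the third statement is Theorem 1. The two separate risks tend to zero by the first statement and (3). ∎

*Corollary 2.* The lower bound is Theorem 2. For the upper bound we use Gallai's classical greedy argument on the intervals $[s,(1-\eta)D_\alpha]$. These are nonempty because $c_0\le\eta\le1-\eta$.

Select an interval with the largest left endpoint, call that endpoint $k_1$, and delete all intervals containing $k_1$. The remaining intervals lie strictly to the left of $k_1$, so they do not meet the selected one. Repeat until none remain. The selected intervals are disjoint, so the process produces $N'\le N_{-\eta}(F)$ integers $k_1,\dots,k_{N'}$. Every interval contains one of them.

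By Theorem 3, the list $(\widehat{\mathbf f}_{k_i,\eta})_{i\le N'}$ has the stated property. If $J<N'$, keep $J$ of its members uniformly at random. The member suited to $(s,\alpha)$ is lost with probability $1-J/N'\le1-J/N_{-\eta}(F)$, and the loss is at most one. ∎

### 7.4 Preliminary results for the deterministic bounds, proof of Lemma 1

The next lemma bounds how much sampling can inflate a norm. By (2), it is an equality for the profiles $(a-\sqrt{Lj}\Delta^\alpha)_+$. Such profiles are familiar from optimal recovery on Hölder classes [8].

**Lemma 4.** Let $\mathbf u:[0,1]\to\mathbb R^D$ satisfy $|\mathbf u(t)-\mathbf u(t')|\le\sqrt{Lj}\,|t-t'|^\alpha$ for some $j>0$, where $|\cdot|$ is the Euclidean norm. Then

$$\|\mathbf u\|^2\ge\Phi_\alpha\big(\|\widetilde{\mathbf u}\|,\delta(j,\alpha)\big).$$

*Proof.* Split $[0,1]$ into $2m$ intervals of length $1/(2m)$. Each has one grid point as an endpoint. Let $a_i$ be the value of $|\mathbf u|$ at that endpoint for the $i$-th interval, so that $\|\widetilde{\mathbf u}\|^2=(2m)^{-1}\sum_ia_i^2$. On the $i$-th interval, $|\mathbf u|\ge(a_i-\sqrt{Lj}\Delta^\alpha)_+$. Hence

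$$\|\mathbf u\|^2\ge\frac1{2m}\sum_i\Phi_\alpha\big(a_i,\delta(j,\alpha)\big).$$

For $z\ge0$, the map $y\mapsto(\sqrt y-z)_+^2$ is convex, since its derivative $(1-z/\sqrt y)_+$ is nondecreasing. Thus $y\mapsto\Phi_\alpha(\sqrt y,b)$ is convex, and Jensen's inequality concludes. ∎

**Lemma 5.** If $j\le(1-\eta/2)D_\alpha$ and $\Phi_\alpha(a,\delta(j,\alpha))\le\kappa$, then $a^2\le M$.

*Proof.* Put $b=\delta(j,\alpha)$ and $y=b_\alpha-b$. By (3), $y\ge\eta b_\alpha/4\ge\eta\gamma(1-\kappa)/4$. Hence $y\kappa^2/2\ge\theta\gamma$.

Let $h(x)=(\gamma-b_\alpha x^\alpha)_+$. As $h\le\gamma$ and $\int h^2=\kappa$, the probability density $h/\int h$ is at most $\gamma^2/\kappa=\kappa^{-2}$. Its mean is therefore at least $\kappa^2/2$, and

$$\int_0^1x^\alpha h\ge\int_0^1xh\ge\frac{\kappa^2}2\int_0^1h .$$

We have $\sqrt M=\gamma-\theta\gamma$. The inequality $(z+z')_+^2\ge z_+^2+2z_+z'$ then gives

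$$\Phi_\alpha(\sqrt M,b)\ge\kappa+2\int_0^1h(x)\,(yx^\alpha-\theta\gamma)\,dx\ge\kappa .$$

The result follows because $\Phi_\alpha(\cdot,b)$ is strictly increasing. ∎

*Proof of Lemma 1.* Let $\widetilde\Gamma$ be the covariance operator of $\widetilde{\mathbf Z}$. The cells of the histogram have length at most $1/m$, so $\|\Sigma-\widetilde\Gamma\|\le\sigma^2/m\le C\delta$. It is enough to prove the lemma for $\widetilde\Gamma$. For any set $U$, the regularity assumption gives

$$\mathbb E\|\Pi_U(\widetilde{\mathbf Z}-\mathbf Z)\|^2\le\delta(|U|,\alpha)^2. \tag{12}$$

Write $\mathbf Z=\xi\mathbf f+\mathbf W$, where $\xi=\langle\mathbf Z,\mathbf f\rangle\sim\mathcal N(0,1)$ and $\mathbf f(t)=\mathbb E[\xi\mathbf Z(t)]$ is the continuous version of the eigenfunction. The process $\mathbf W$ is independent of $\xi$, satisfies $\langle\mathbf W,\mathbf f\rangle=0$, and has a covariance operator of norm at most $\kappa$. Its increments have variances no larger than those of $\mathbf Z$. Independence and (12) with $U=S$ give

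$$\|\widetilde{\mathbf f}-\mathbf f\|\le\delta,\qquad\mathbb E\langle\widetilde{\mathbf W},\mathbf f\rangle^2=\mathbb E\langle\Pi_S(\widetilde{\mathbf W}-\mathbf W),\mathbf f\rangle^2\le\delta^2. \tag{13}$$

We next show that

$$\mathbb E\langle\widetilde{\mathbf W},\mathbf g\rangle^2\le M\|\mathbf g\|^2\quad\text{for all }\mathbf g\text{ supported in }V. \tag{14}$$

Let $\|\mathbf g\|=1$ and assume $a=(\mathbb E\langle\widetilde{\mathbf W},\mathbf g\rangle^2)^{1/2}>0$. Set $\zeta=\langle\widetilde{\mathbf W},\mathbf g\rangle/a$ and $\mathbf u(t)=\mathbb E[\zeta\,\Pi_V\mathbf W(t)]$. The Cauchy–Schwarz inequality gives three facts:

- $|\mathbf u(t)-\mathbf u(t')|^2\le L|V|\,|t-t'|^{2\alpha}$;
- $\|\mathbf u\|^2=\mathbb E[\zeta\langle\mathbf W,\mathbf u\rangle]\le\sqrt\kappa\,\|\mathbf u\|$, so that $\|\mathbf u\|^2\le\kappa$;
- $\|\widetilde{\mathbf u}\|\ge\langle\widetilde{\mathbf u},\mathbf g\rangle=a$.

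Lemma 4 yields $\Phi_\alpha(a,\delta(|V|,\alpha))\le\kappa$, and Lemma 5 proves (14).

(a) Let $\mathbf g$ be a unit function supported in $V$. Write $\mathbf g=z\mathbf f+\mathbf g'$ with $\mathbf g'\perp\mathbf f$; then $\mathbf g'$ is also supported in $V$. We have

$$\langle\widetilde{\mathbf Z},\mathbf g\rangle=\big[z\xi+\langle\widetilde{\mathbf W},\mathbf g'\rangle\big]+\big[\xi\langle\widetilde{\mathbf f}-\mathbf f,\mathbf g\rangle+z\langle\widetilde{\mathbf W},\mathbf f\rangle\big].$$

By independence and (14), the first bracket has variance at most $z^2+M\|\mathbf g'\|^2\le M$. By (13), the second has standard deviation at most $2\delta$. Hence $\|\widetilde\Gamma_V\|\le(\sqrt M+2\delta)^2\le M+C\delta$.

(b) For the same $\mathbf g$, independence gives

$$\langle\widetilde\Gamma\mathbf f-\mathbf f,\mathbf g\rangle=\big[\langle\widetilde{\mathbf f},\mathbf f\rangle\langle\widetilde{\mathbf f},\mathbf g\rangle-\langle\mathbf f,\mathbf g\rangle\big]+\mathbb E\big[\langle\widetilde{\mathbf W},\mathbf f\rangle\langle\widetilde{\mathbf W},\mathbf g\rangle\big].$$

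By (13) and (14), the two terms are at most $2\delta+\delta^2$ and $\delta\sqrt M$ in absolute value.

(c) If $|V|\le2s$, (12) shows that the standard deviations of $\langle\widetilde{\mathbf Z},\mathbf g\rangle$ and $\langle\mathbf Z,\mathbf g\rangle$ differ by at most $\sqrt2\delta$. The latter is at most one, so the variances differ by at most $2\sqrt2\delta+2\delta^2\le C\delta$. ∎

### 7.5 Preliminary results for the random bounds, proof of Lemma 2

We use a result of Koltchinskii and Lounici [13, Corollary 2]. Let $\widehat Q$ be the empirical covariance of $n$ independent centered Gaussian vectors with covariance $Q$ in a separable Hilbert space, and put $\rho=\operatorname{tr}Q/\|Q\|$. There is a universal constant $C_0$ such that, for all $t\ge1$, with probability at least $1-e^{-t}$,

$$\|\widehat Q-Q\|\le C_0\|Q\|\max\Big\{\sqrt{\rho/n},\ \rho/n,\ \sqrt{t/n},\ t/n\Big\}. \tag{15}$$

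Let $|V|=j\le2k\le2D_\alpha$. By (3) and (12), $\|\widetilde\Gamma_V\|^{1/2}\le1+\delta(j,\alpha)\le1+\sqrt2\gamma^5$. Moreover,

$$\mathbb E\|Z_d\|^2=\mathbb E\Big(\int_0^1Z_d\Big)^2+\frac12\iint\mathbb E\big(Z_d(t)-Z_d(u)\big)^2dt\,du\le1+\frac L2 ,$$

so (12) gives $\mathbb E\|\widetilde Z_d\|^2\le2+3L$. The noise adds at most $\bar\sigma^2$ to the norm and $j\bar\sigma^2$ to the trace. There is thus a constant $B=B(L,\kappa,\bar\sigma)$ with $\|\Sigma_V\|\le B$ and $\operatorname{tr}\Sigma_V\le Bj$.

Set $A=2C_0B$. For $y\ge0$, apply (15) with $t=2j\log(eD/j)+y$, which is at least $j$. With probability at least $1-e^{-t}$,

$$\|\widehat\Sigma_V-\Sigma_V\|\le C_0B\big(\sqrt{t/n}+t/n\big)\le w_j+C_0B\big(\sqrt{y/n}+y/n\big).$$

There are at most $(eD/j)^j$ sets of size $j$. A union bound gives

$$\mathbb P\Big(\Xi>C_0B\big(\sqrt{y/n}+y/n\big)\Big)\le e^{-y}\sum_{j\ge1}e^{-j}\le e^{-y}.$$

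Integrating this tail yields $\mathbb E\,\Xi^2\le C/n$. ∎

### 7.6 Proof of Lemma 3

This is the residual form of the Davis–Kahan inequality [7]. Let $\mathbf g'=\mathbf g-\langle\mathbf g,\mathbf v\rangle\mathbf v$. The space $\mathbf v^\perp$ is invariant under $Q$, and $Q\le\lambda_2I$ on it. Therefore

$$\|(Q-\lambda I)\mathbf g\|\ge\|(Q-\lambda I)\mathbf g'\|\ge(\lambda-\lambda_2)\|\mathbf g'\|=(\lambda-\lambda_2)\sqrt{\ell(\mathbf g,\mathbf v)} .\qquad∎$$
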